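# A Short Proof of the Saddle-Point Theorem for Distributionally Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We study Markov decision processes whose rewards and transition probabilities are random, with a distribution known only through lower bounds on the probabilities of nested sets. Xu and Mannor proved that any strategy obtained from a certain max-min recursion is optimal against the worst such distribution and belongs to a saddle point. We give a short, self-contained proof of this theorem. A telescoping identity writes the expected reward as the value of the recursion plus a nonnegative combination of one-step residuals, and two elementary inequalities determine their signs. No minimax theorem, separation theorem or result on robust MDPs is invoked. The same argument covers both discounted infinite-horizon models.

*Key words:* distributionally robust MDP, nested confidence sets, saddle point, elementary proof.

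*MSC Subject Classification:* Primary: 90C40; Secondary: 90C47.

## 1. Introduction.

The parameters of a Markov decision process (MDP) are seldom known exactly. A robust MDP guards against every parameter value in a given set (e.g., Nilim and El Ghaoui [10], Iyengar [6], Wiesemann, Kuhn and Rustem [16]). Xu and Mannor [17] refined this model by giving each state a chain of sets, each with a confidence level, and guarding against every distribution that respects these levels. Their main result [17, Theorem 3.1] states that the *S-robust* strategies, which are computed by backward recursion, are optimal and belong to a saddle point.

The original proof is a reduction in three steps. First, an induction over histories shows that the expected reward depends only on the mean parameters. Second, the separating hyperplane theorem identifies the set of possible means. Third, the saddle-point theorem for robust MDPs is cited. Yu and Xu [18] and Chen, Yu and Haskell [2] also reduce to robust MDPs when treating larger families of distributions.

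The theorem cited in the third step needs a proof of its own. Modern treatments include Li and Shapiro [8], Wang et al. [15], and the notes of Grand-Clément [5], which also discuss the distributionally robust model. A concise recent proof, for discounted rewards, is that of Suilen and Pérez [13, Lemma 8]. It combines dynamic programming for a fixed strategy, dynamic programming for the game, Sion's minimax theorem [12], and the optimality theorem for ordinary MDPs.

In this paper we bypass the reduction. We never determine the set of means, the reward-to-go of a strategy, or a best response. Instead, we check the sign of a one-step residual at each state and add up. The finite-horizon proof uses only attainment of extrema on compact sets, one derivative, and the product rule for expectations of independent variables.

The individual devices are classical, and our contribution is their assembly into a direct proof.

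- Solving a dynamic game state by state goes back to Shapley [11]. The telescoping identity is the one behind reward shaping (Ng, Harada and Russell [9]) and the performance difference lemma (Kakade and Langford [7]).
- Our first inequality is the layer-cake bound for a Choquet integral (Choquet [3]; see Dubois and Prade [4] for nested sets). An equivalent comparison occurs inside the proof of [17, Lemma 3.3], as does the $n$-point distribution used below.
- Our second inequality comes from a nearest-point argument in the manner of von Neumann and Morgenstern [14], with the quadratic potential of Brown and von Neumann [1].

Section 2 sets up the model. Section 3 proves the main theorem, and Section 4 extends the proof to the infinite horizon. Section 5 compares it with the earlier argument.

## 2. Preliminaries.

Vectors are set in bold, and inequalities between them are componentwise. We write $y^+=\max(y,0)$, also componentwise, $\mathbb I\{\cdot\}$ for an indicator, and $\delta_{\mathbf x}$ for the unit mass at $\mathbf x$.

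The MDP has a finite state set $S$, finite action sets $A_s$, a horizon $T$ and a discount factor $\gamma\in(0,1]$. The set of distributions on $A_s$ is $\Delta(s)$. The parameter $\mathbf x_s=(\mathbf p_s,\mathbf r_s)$ of state $s$ lists its transition probabilities $p(s'|s,a)$ and rewards $r(s,a)$, and $\mathbf x=(\mathbf x_s)_{s\in S}$. Our assumptions are those of [17].

**Assumption 2.1** *Each state $s$ has nonempty, convex and compact sets of parameters $\mathcal P_s^1\subseteq\cdots\subseteq\mathcal P_s^n$.*

**Assumption 2.2** *When $T<\infty$, the states are partitioned into stages $S_1=\{s^{\rm ini}\},S_2,\dots,S_T$, transitions lead from each stage to the next, and rewards vanish on $S_T$.*

Let $H_t$ be the finite set of histories $h=(s_1,a_1,\dots,s_t)$ with $s_1=s^{\rm ini}$, and let $s(h)$ be the last state of $h$. A history-dependent randomized strategy $\pi\in\Pi^{HR}$ assigns to each history a vector $\pi_h\in\Delta(s(h))$. Under $\pi$ and $\mathbf x$, the history $h\in H_t$ has probability

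$$
P_\pi^{\mathbf x}(h)=\prod_{k=1}^{t-1}\pi_{(s_1,a_1,\dots,s_k)}(a_k)\,p(s_{k+1}|s_k,a_k). \tag{1}
$$

The expected total reward, and its average under a distribution $\mu$ of the parameters, are

$$
u(\pi,\mathbf x)\triangleq\mathbb E_\pi^{\mathbf x}\Big[\sum_{t=1}^T\gamma^{t-1}r(s_t,a_t)\Big],
\qquad
w(\pi,\mu)\triangleq\int u(\pi,\mathbf x)\,d\mu(\mathbf x).
$$

## 3. Distributionally robust MDPs: the finite horizon.

Fix confidence levels $0=\lambda_0\le\lambda_1\le\cdots\le\lambda_n=1$ and put $c_i=\lambda_i-\lambda_{i-1}$. The admissible probability measures, for one state and for the whole process, are

$$
\mathcal C_s\triangleq\{\mu_s\mid\mu_s(\mathcal P_s^i)\ge\lambda_i,\ i=1,\dots,n\},
\qquad
\mathcal C_S\triangleq\Big\{\bigotimes_{s\in S}\mu_s\ \Big|\ \mu_s\in\mathcal C_s\Big\}.
$$

The recursion uses the convex compact set

$$
\hat{\mathcal P}_s\triangleq\Big\{\sum_{i=1}^nc_i\mathbf x_s^i\ \Big|\ \mathbf x_s^i\in\mathcal P_s^i\Big\}.
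$$

**Definition 3.1** *A strategy is* distributionally robust *with respect to a set $\mathcal C$ of distributions if it maximizes $\inf_{\mu\in\mathcal C}w(\pi,\mu)$ over $\pi\in\Pi^{HR}$.*

**Definition 3.2** *The* S-robust value *$v$ is zero on $S_T$ and is given on $S_{T-1},\dots,S_1$, in turn, by*

$$
v(s)=\max_{\mathbf q\in\Delta(s)}\ \min_{\mathbf x_s\in\hat{\mathcal P}_s}\ \sum_{a\in A_s}q(a)\Big[r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')\Big]. \tag{2}
$$

*Any maximizer $\mathbf q$ is an* S-robust action *at $s$. A strategy $\pi$ is* S-robust *if $\pi_h$ is an S-robust action at $s(h)$ for every nonterminal history $h$.*

Both extrema are attained, since the sets are compact and a minimum of linear functions of $\mathbf q$ is upper semicontinuous.

**Theorem 3.1** (Xu and Mannor [17]) *Suppose that $T<\infty$ and that Assumptions 2.1 and 2.2 hold. For every S-robust strategy $\pi^*$:*

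*(i) $\pi^*$ is distributionally robust with respect to $\mathcal C_S$;*

*(ii) some $\mu^*\in\mathcal C_S$ satisfies*

$$
\sup_{\pi\in\Pi^{HR}}w(\pi,\mu^*)=w(\pi^*,\mu^*)=\inf_{\mu\in\mathcal C_S}w(\pi^*,\mu).
$$

**Proof.** We express $w(\pi,\mu)-v(s^{\rm ini})$ through one-step residuals. We then show that $\pi^*$ keeps their means nonnegative, while a suitable $\mu^*$ keeps them nonpositive.

For a nonterminal state $s$, define the *residual* $\mathbf g_s(\mathbf x_s)\in\mathbb R^{A_s}$ by

$$
\mathbf g_s(\mathbf x_s)(a)\triangleq r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')-v(s).
$$

The map $\mathbf g_s$ is affine, and (2) becomes

$$
\max_{\mathbf q\in\Delta(s)}\ \min_{\mathbf x_s\in\hat{\mathcal P}_s}\mathbf q^\top\mathbf g_s(\mathbf x_s)=0, \tag{3}
$$

with the S-robust actions as the maximizers.

**Lemma 3.1** *For every $\pi\in\Pi^{HR}$ and $\mu\in\mathcal C_S$ there are weights $\rho(h)\ge0$ such that*

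$$
w(\pi,\mu)-v(s^{\rm ini})=\sum_{t<T}\sum_{h\in H_t}\rho(h)\,\pi_h^\top\!\int\mathbf g_{s(h)}\,d\mu_{s(h)}.
$$

**Proof.** Fix $\mathbf x$. Given a history $h\in H_t$ of positive probability, the conditional mean of $r(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)$ is $\pi_h^\top\mathbf g_{s(h)}(\mathbf x_{s(h)})$. Take expectations, multiply by $\gamma^{t-1}$ and sum over $t\le N$, where $N<T$. The terms in $v$ telescope, leaving

$$
\mathbb E_\pi^{\mathbf x}\Big[\sum_{t=1}^N\gamma^{t-1}r(s_t,a_t)+\gamma^Nv(s_{N+1})\Big]-v(s^{\rm ini})
=\sum_{t=1}^N\sum_{h\in H_t}\gamma^{t-1}P_\pi^{\mathbf x}(h)\,\pi_h^\top\mathbf g_{s(h)}(\mathbf x_{s(h)}). \tag{4}
$$

For $N=T-1$ the left side is $u(\pi,\mathbf x)-v(s^{\rm ini})$. By (1), $P_\pi^{\mathbf x}(h)$ involves only parameters of stages before $t$, so under $\mu$ it is independent of $\mathbf x_{s(h)}$. Integrating (4) gives the claim with $\rho(h)=\gamma^{t-1}\int P_\pi^{\mathbf x}(h)\,d\mu$. □

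**Lemma 3.2** *If $\mathbf q$ is an S-robust action at $s$, then $\mathbf q^\top\!\int\mathbf g_s\,d\mu_s\ge0$ for every $\mu_s\in\mathcal C_s$.*

**Proof.** Let $m_i$ be the minimum of $\mathbf q^\top\mathbf g_s$ on $\mathcal P_s^i$, so that $m_1\ge\cdots\ge m_n$. Since $\mathbf g_s$ is affine, the minimum on $\hat{\mathcal P}_s$ is $\sum_ic_im_i$, and this is zero by (3). For $\mathbf x_s\in\mathcal P_s^n$ we have

$$
\mathbf q^\top\mathbf g_s(\mathbf x_s)\ \ge\ m_n+\sum_{i<n}(m_i-m_{i+1})\,\mathbb I\{\mathbf x_s\in\mathcal P_s^i\}, \tag{5}
$$

because the right side equals $m_k$, where $k$ is the least index with $\mathbf x_s\in\mathcal P_s^k$. Integration yields

$$
\mathbf q^\top\!\int\mathbf g_s\,d\mu_s\ \ge\ m_n+\sum_{i<n}(m_i-m_{i+1})\lambda_i=\sum_{i=1}^nc_im_i=0.\qquad\square
$$

**Lemma 3.3** *For each nonterminal $s$, some $\mu_s^*\in\mathcal C_s$ satisfies $\int\mathbf g_s\,d\mu_s^*\le\mathbf 0$.*

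**Proof.** Let $\mathbf x_s^*$ minimize $\frac12\|\mathbf g_s(\cdot)^+\|_2^2$ on $\hat{\mathcal P}_s$, and put $\mathbf d=\mathbf g_s(\mathbf x_s^*)^+$. As $\hat{\mathcal P}_s$ is convex, the derivative of this function at $\mathbf x_s^*$ toward any $\mathbf x_s\in\hat{\mathcal P}_s$ is nonnegative. Since $\frac12(y^+)^2$ has derivative $y^+$, this says

$$
0\le\mathbf d^\top\big(\mathbf g_s(\mathbf x_s)-\mathbf g_s(\mathbf x_s^*)\big)=\mathbf d^\top\mathbf g_s(\mathbf x_s)-\|\mathbf d\|_2^2 .
$$

If $\mathbf d\ne\mathbf 0$, then $\mathbf q=\mathbf d/\|\mathbf d\|_1\in\Delta(s)$ makes the minimum in (3) positive, a contradiction. Hence $\mathbf g_s(\mathbf x_s^*)\le\mathbf 0$.

Write $\mathbf x_s^*=\sum_ic_i\mathbf x_s^i$ with $\mathbf x_s^i\in\mathcal P_s^i$, and let $\mu_s^*=\sum_ic_i\delta_{\mathbf x_s^i}$. By nestedness, $\mu_s^*(\mathcal P_s^k)\ge c_1+\cdots+c_k=\lambda_k$, so $\mu_s^*\in\mathcal C_s$. Since $\mathbf g_s$ is affine, $\int\mathbf g_s\,d\mu_s^*=\mathbf g_s(\mathbf x_s^*)\le\mathbf 0$. □

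To finish, let $\mu^*=\bigotimes_s\mu_s^*$, taking any unit mass in $\mathcal P_s^1$ at the terminal states. Substituting Lemmas 3.3 and 3.2 into Lemma 3.1 gives

$$
w(\pi,\mu^*)\ \le\ v(s^{\rm ini})\ \le\ w(\pi^*,\mu)
\qquad\text{for all }\pi\in\Pi^{HR},\ \mu\in\mathcal C_S. \tag{6}
$$

At $(\pi,\mu)=(\pi^*,\mu^*)$ both inequalities are equalities, which proves (ii). Moreover, every $\pi$ satisfies $\inf_\mu w(\pi,\mu)\le w(\pi,\mu^*)\le\inf_\mu w(\pi^*,\mu)$, which proves (i). □

The proof shows that the saddle value is $v(s^{\rm ini})$ and that one $\mu^*$, with at most $n$ atoms per state, serves all S-robust strategies. It also recovers the link with robust MDPs. Every term on the right of (4) is nonnegative when $\pi=\pi^*$ and $\mathbf x\in\prod_s\hat{\mathcal P}_s$, and nonpositive when $\mathbf x_s=\mathbf x_s^*$ at all nonterminal states. Thus $\pi^*$ also solves the robust MDP with uncertainty set $\prod_s\hat{\mathcal P}_s$, with the same value.

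Two hypotheses of the theorem can be relaxed at little cost. Let $\mathcal F_t$ be the $\sigma$-field generated by the parameters of stages before $t$. Let $\mathcal D\supseteq\mathcal C_S$ consist of all distributions $\mu$, not necessarily products, such that $\mu(\mathbf x_s\in\mathcal P_s^i\mid\mathcal F_t)\ge\lambda_i$ almost surely for all $i$, $t$ and $s\in S_t$.

**Corollary 3.1** *Theorem 3.1 holds with $\mathcal D$ in place of $\mathcal C_S$. For either family, the sets $\mathcal P_s^i$ need not be convex.*

**Proof.** Let $\mu\in\mathcal D$ and $h\in H_t$ with $t<T$. Taking conditional expectations in (5) gives $\mathbb E_\mu[(\pi_h^*)^\top\mathbf g_{s(h)}(\mathbf x_{s(h)})\mid\mathcal F_t]\ge0$. The factor $P_{\pi^*}^{\mathbf x}(h)$ is nonnegative and $\mathcal F_t$-measurable. So for $\pi=\pi^*$, every term on the right of (4) has a nonnegative integral, and (6) extends to $\mathcal D$.

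Convexity was used only in Lemma 3.3. Without it, minimize over the convex hull of $\hat{\mathcal P}_s$, which is compact and gives the same minima in (3). Then $\mathbf x_s^*$ is a finite convex combination of points of $\hat{\mathcal P}_s$. The same combination of their $n$-point distributions lies in $\mathcal C_s$ and has mean $\mathbf x_s^*$, so it serves as $\mu_s^*$. □

On $\mathcal D$, the expected reward is no longer a function of the mean parameters. For example, take $\gamma=1$, and let one fair coin $\xi\in\{0,1\}$ be both the probability of reaching a second-stage state and the reward there, with all other rewards zero. The expected reward is $1/2$, whereas the mean parameters give $1/4$. The first step of the original reduction therefore fails in this setting.

## 4. Distributionally robust MDPs: the discounted infinite horizon.

Now let $T=\infty$ and $\gamma<1$, and fix any initial state $s^{\rm ini}$. As in [17], a visit to $s$ at time $t$ uses its own parameter $\mathbf x_{s,t}$. The *non-stationary* and *stationary* models admit, respectively,

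$$
\bar{\mathcal C}_S^\infty\triangleq\Big\{\bigotimes_{s,t}\mu_{s,t}\ \Big|\ \mu_{s,t}\in\mathcal C_s\Big\},
\qquad
\bar{\mathcal C}_S\triangleq\Big\{\bigotimes_{s,t}\mu_{s,t}\ \Big|\ \mu_{s,t}=\mu_s\in\mathcal C_s\text{ for all }t\Big\}.
$$

Changing $v$ by at most $\varepsilon$ in each coordinate changes the right side of (2) by at most $\gamma\varepsilon$. By the contraction principle, the equations (2) for $s\in S$ have a unique solution $v$. S-robust actions and strategies are defined from $v$ as before. The next result contains [17, Theorems 4.1 and 4.2].

**Theorem 4.1** *Suppose that $T=\infty$, $\gamma<1$ and Assumption 2.1 holds. Then both conclusions of Theorem 3.1 hold for every S-robust strategy, with $\mathcal C_S$ replaced by either $\bar{\mathcal C}_S^\infty$ or $\bar{\mathcal C}_S$.*

**Proof.** Equation (3) still holds, so Lemmas 3.2 and 3.3 apply unchanged. Let $\mu^*=\bigotimes_{s,t}\mu_s^*$, which lies in $\bar{\mathcal C}_S\subseteq\bar{\mathcal C}_S^\infty$.

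Identity (4) holds for every $N$, with $\mathbf x_{s(h),t}$ in place of $\mathbf x_{s(h)}$. If $R$ bounds the absolute rewards, its left side differs from $u(\pi,\mathbf x)-v(s^{\rm ini})$ by at most $\gamma^N\big(R/(1-\gamma)+\|v\|_\infty\big)$. Under any $\mu\in\bar{\mathcal C}_S^\infty$, the integral of each term on its right side factors as in Lemma 3.1. It is therefore nonnegative when $\pi=\pi^*$ and nonpositive when $\mu=\mu^*$.

Letting $N\to\infty$ gives (6) for all $\mu\in\bar{\mathcal C}_S^\infty$. Since $\mu^*$ belongs to both families, the conclusions follow for each as before. □

## 5. Concluding remarks.

We have proved the theorem of Xu and Mannor for all history-dependent randomized strategies, with uncertain rewards and transitions that may be coupled across the actions of a state. The table compares our proof with the reduction of [17], completed by a proof of the robust MDP theorem along the lines of [13].

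| Task | Proof by reduction | Present proof |
|---|---|---|
| Average over the parameters | Recursion for the reward-to-go, then induction | Integrate (4) |
| Use the confidence levels | Identify all means by support functions and separation | Integrate (5) |
| Find the worst distribution at a state | Minimax theorem, then the description of the means | Minimize one sum of squares |
| Pass from states to strategies | Dynamic programming for robust and ordinary MDPs | Already contained in (4) |
| Treat the infinite horizon | A truncation argument for each model | Let $N\to\infty$ in (4) |

The reduction uses convex duality twice, once as separation and once as a minimax theorem. Here it appears once, in Lemma 3.3, where it is proved directly. Some such step is unavoidable. When $T=2$, $n=1$ and the reward vector ranges over the convex hull of the columns of a matrix, Theorem 3.1(ii) is von Neumann's minimax theorem for that matrix.
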